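\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cyc{\sum_{\mathrm{cyc}}}

\begin{document}

\title{One Harmonic Function Rules Out Multiple Collisions\\
for Brownian Particles with Electrostatic Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} A single explicit harmonic function gives a short
proof of the theorem of C\'epa and L\'epingle that, among finitely many Brownian
particles on the line or the circle with electrostatic repulsion of any constant
strength, no three ever meet at a positive time.}

\section{Introduction}

The quantity $(x_1-x_2)^2+(x_2-x_3)^2+(x_3-x_1)^2$ is three times the squared
distance from $x$ to the subspace $\{x_1=x_2=x_3\}$. This subspace has
codimension two, so the logarithm of the quantity is harmonic outside it, like
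$\log|z|$ in the punctured plane. This is why three independent Brownian
particles never meet, a remark which is also the starting point of \cite{CL3}.
We shall add up these logarithms over \emph{all} triples of particles, adjacent
or not. Electrostatic repulsion may decrease some terms of the sum, but it turns
out that it always increases the total.

Let $N\ge3$ and $\lambda>0$, and let $B$ be an $N$-dimensional Brownian motion on
a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\P)$. The
particles $X^1_t\le\dots\le X^N_t$ obey
\begin{equation}\label{sde}
X_t=X_0+B_t+\lambda\int_0^t b(X_s)\,ds,
\qquad b_j(x)=\sum_{m\ne j}\frac1{x_j-x_m}\,.
\end{equation}
The initial value is any ordered $\mathcal F_0$-measurable vector, and its
coordinates may coincide. A solution is a continuous adapted process for which
the integral makes sense and \eqref{sde} holds. In particular the particles are
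a.s. distinct at almost every time.\footnote{Giving $b$ a conventional value at
collisions would not change this. The semimartingale $X^j-X^k$ has bracket $2t$,
so it spends no time at $0$ by the occupation times formula.} A \emph{multiple
collision} is a visit of $X$ to the closed set
\[
\Sigma=\{x\in\R^N:\ x_j=x_k=x_l\ \text{ for some } j<k<l\}.
\]

For $\lambda\ge\frac12$ there are no collisions at all \cite{RS}. A unique strong
solution exists for every $\lambda>0$ \cite{CL1}, and pairs of particles do
collide when $\lambda<\frac12$ \cite{CL2}. C\'epa and L\'epingle \cite{CL3}
proved that multiple collisions never occur after time $0$. They identify a
Bessel process, which excludes a collision of all $N$ particles, and go down to
three particles by induction on the size of the colliding block. L\'epingle
\cite{L} extended this induction to convex polyhedra, and Ma{\l}ecki \cite{M}
obtained the result for variable coefficients and classical root systems.
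Andraus, Hufnagel and Ma{\l}ecki \cite{AHM} study logarithms of symmetric
polynomials in the squared gaps, locally near each boundary point. For squared
Bessel particles, \cite{LMS} compares a maximal block locally with a squared
Bessel process. These later papers cover other systems, and \cite{L,AHM} also
exclude simultaneous collisions of two disjoint pairs, which we do not consider.

The proof below needs no induction, no Bessel process, and no separation of a
block from the other particles. They are replaced by one algebraic identity in
three variables, after which Ito's formula is applied once. The pattern is that
of Rogers and Shi \cite{RS}, who use the sum of $\log|x_j-x_k|$ over all pairs
when $\lambda\ge\frac12$. As in \cite{CL3,L}, the last step is McKean's
martingale argument \cite{McK}. Our contribution is inequality \eqref{key}.

\section{A key harmonic function}

For $x\in\R^N\setminus\Sigma$ put
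\[
S_{jkl}=(x_j-x_k)^2+(x_k-x_l)^2+(x_l-x_j)^2,
\qquad H(x)=\sum_{j<k<l}\log S_{jkl}\,.
\]

\begin{Th}\label{T1}
The function $H$ is harmonic on $\R^N\setminus\Sigma$, and at every point with
distinct coordinates
\begin{equation}\label{key}
b\cdot\nabla H\ \ge\ \sum_{j<k<l}\frac{18}{S_{jkl}}\ >\ 0 .
\end{equation}
\end{Th}

\begin{proof}
i) Each term of $H$ is harmonic by our opening remark. The derivative of
$(x_j-x_k)^2$ along $b$ is $2(x_j-x_k)(b_j-b_k)$. Inserting the definition of $b$
gives
\[
b\cdot\nabla H=\sum_{j<k}\ \sum_{l\ne j,k}\frac{2}{S_{jkl}}
\bigg(2+\sum_{m\ne j,k}\frac{(x_j-x_k)^2}{(x_k-x_m)(x_m-x_j)}\bigg).
\]
First collect the constant terms and the terms with $m=l$. Since
$\alpha^3+\beta^3+\gamma^3=3\alpha\beta\gamma$ when $\alpha+\beta+\gamma=0$, each
set $\{j,k,l\}$ contributes $2(6+3)/S_{jkl}$. This is the sum in \eqref{key}.

In the remaining terms $j,k,l,m$ are distinct. Group the three terms which have
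the same index $l$ and the same set $\{j,k,m\}$, and write
\[
p=x_j-x_l,\qquad q=x_k-x_l,\qquad r=x_m-x_l,
\]
\[
P=q^2-qr+r^2,\qquad Q=r^2-rp+p^2,\qquad R=p^2-pq+q^2 .
\]
Then $S_{kml}=2P$, $S_{mjl}=2Q$ and $S_{jkl}=2R$, all positive. The sum of the
three terms is the left side of the identity
\begin{equation}\label{id}
\frac1{(p-q)(q-r)(r-p)}\cyc\frac{(p-q)^3}{R}
=\frac{p^2q^2+q^2r^2+r^2p^2}{PQR}\,,
\end{equation}
where the sum runs over the cyclic permutations of $(p,q,r)$, and hence of
$(P,Q,R)$. The right side is positive, so \eqref{key} follows from \eqref{id}.

ii) To check \eqref{id}, let $\sigma=p^2q^2+q^2r^2+r^2p^2$. Multiplying out gives
$PQ-\sigma=r(r-p-q)(r^2+pq)$. As $(q-p)(r-p-q)=Q-P$, we get
\[
\cyc pq(q-p)(PQ-\sigma)=pqr\cyc (Q-P)(p^2+q^2+r^2-R)=0 .
\]
Since $(p-q)^3=(p-q)R+pq(q-p)$, it follows that
\begin{align*}
PQR\cyc\frac{(p-q)^3}{R}&=\cyc pq(q-p)\,PQ\\
&=\sigma\cyc pq(q-p)=\sigma\,(p-q)(q-r)(r-p).\qedhere
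\end{align*}
\end{proof}

\section{Three particles never meet}

A multiple collision sends $H(X)$ to $-\infty$. Theorem \ref{T1} shows that the
drift cannot do this, and neither can the noise. Indeed, a continuous local
martingale on a stochastic interval $[u,\tau)$ is a time-changed Brownian motion.
As $t\uparrow\tau$ it therefore a.s. either has a finite limit or oscillates
between $-\infty$ and $+\infty$ (\cite[p.~47]{McK}, \cite[Chapter V, \S1]{RY}).

\begin{Th}\label{T2}
Let $\lambda>0$ and let $X$ solve \eqref{sde} from any initial value. Almost
surely, $X_t\notin\Sigma$ for all $t>0$.
\end{Th}

\begin{proof}
i) Fix a rational $u>0$ and let $\tau=\inf\{t\ge u:X_t\in\Sigma\}$. On the
$\mathcal F_u$-measurable event $\{X_u\notin\Sigma\}$, Ito's formula for the
harmonic function $H$ reads
\begin{equation}\label{ito}
H(X_t)=H(X_u)+M_t+\lambda\int_u^t (b\cdot\nabla H)(X_s)\,ds,
\qquad u\le t<\tau,
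\end{equation}
where $M_t=\int_u^t\nabla H(X_s)\cdot dB_s$. The last term is nonnegative by
Theorem~\ref{T1}. If $\tau<\infty$, then $H(X_t)\to-\infty$ as $t\uparrow\tau$,
because $e^H$ is a polynomial which vanishes on $\Sigma$. This forces
$M_t\to-\infty$, an event of probability zero.

ii) Thus a.s., for every rational $u>0$ with $X_u\notin\Sigma$, the path avoids
$\Sigma$ on $[u,\infty)$. The set $\{t>0:X_t\notin\Sigma\}$ is open and has full
Lebesgue measure, so it contains arbitrarily small rationals.
\end{proof}

\section{Particles on the circle}

The same function $H$ serves for the system
\begin{equation}\label{circle}
dX^j_t=dB^j_t+\frac\lambda2\sum_{m\ne j}\cot\Big(\frac{X^j_t-X^m_t}2\Big)\,dt,
\qquad X^1_t\le\dots\le X^N_t\le X^1_t+2\pi,
\end{equation}
whose solutions are understood as in Section 1. A proof of the next theorem is
sketched in \cite{CL3}, and the result also falls within the setting of \cite{L}.

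\begin{Th}
Let $\lambda>0$ and let $X$ solve \eqref{circle} from any initial value. Almost
surely, there is no $t>0$ at which three of the points $e^{iX^j_t}$ coincide.
\end{Th}

\begin{proof}
i) The function $\frac12\cot\frac y2-\frac1y$ extends continuously to
$(-2\pi,2\pi)$. On the open set $U=\{x:\max_jx_j-\min_jx_j<2\pi\}$ the drift in
\eqref{circle} is therefore $\lambda(b+a)$, with $a$ continuous on $U$. Since
$|\nabla\log S_{jkl}|^2=12/S_{jkl}$, Theorem~\ref{T1} gives, at points of $U$
with distinct coordinates,
\[
(b+a)\cdot\nabla H\ \ge\ \sum_{j<k<l}
\bigg(\frac{18}{S_{jkl}}-|a|\sqrt{\frac{12}{S_{jkl}}}\,\bigg)
\ \ge\ -\binom N3\frac{|a|^2}6\,.
\]
Take $u$, $\tau$ and $M$ as in Section 3. Formula \eqref{ito} holds with the new
drift in place of $\lambda b$. On the event
\[
E_u=\{X_u\notin\Sigma,\ \ \tau<\infty,\ \ X_s\in U\text{ for all }s\in[u,\tau]\}
\]
the path $a(X_s)$ is bounded on $[u,\tau]$. The drift term is then bounded below,
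and again $M_t\to-\infty$. So $\P(E_u)=0$. If $X_t\in\Sigma\cap U$ for some
$t>0$, then $E_u$ occurs for any rational $u<t$ close enough to $t$ with
$X_u\notin\Sigma$, and such rationals exist as before. Hence a.s. $X$ avoids
$\Sigma\cap U$ at all positive times.

ii) Set $X^{j+N}=X^j+2\pi$. For $1\le n\le N$ the process
$Y^n=(X^{n+1},\dots,X^{n+N})$ solves \eqref{circle} with the coordinates of $B$
permuted, so i) applies to it. At any time $t$ the $N$ gaps $X^{n+1}_t-X^n_t$ add
up to $2\pi$. One of them is positive, and for that $n$ we have $Y^n_t\in U$. In
$U$, coordinates which agree modulo $2\pi$ are equal. A multiple collision on the
circle at a time $t>0$ would thus put some $Y^n_t$ in $\Sigma\cap U$, which i)
excludes.
\end{proof}

\end{document}
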